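# On the Newton Complexity of Conically Ordered Convex Programs with Harmonically Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved that conically ordered convex programs with $\lambda$-harmonically convex constraint functions can be solved by potential reduction. For fixed $\lambda$ and barrier parameter $\nu$, his iteration bound is $O(\nu\log\frac1\epsilon)$ for symmetric cones and $O(\nu^{1.5}\log\frac1\epsilon)$ for barriers satisfying two additional conditions. We remove both conditions and improve both bounds. Given any logarithmically homogeneous self-concordant barrier, a strictly feasible point and a lower bound on the optimal value, we need $O((\sqrt\nu+\lambda^2)\log\frac{\nu\lambda}{\epsilon})$ Newton systems and $O(\lambda^2\log\frac{\nu\lambda}{\epsilon})$ evaluations of the constraint functions and their gradients. Here $\epsilon$ is the relative accuracy, the barrier must be bounded below on the feasible set, and there is a start-up cost proportional to its initial excess over that bound. A second method uses $O(\lambda\sqrt\nu\log\frac{\nu\lambda}{\epsilon})$ evaluations and only $O(\sqrt\nu\log\frac{\nu\lambda}{\epsilon})$ matrix factorizations. Finally, in unrestricted dimension, deterministic methods with local oracles for the functions and the barrier need $\Omega((\lambda+(\nu\lambda^2)^{1/3})/\log(\nu\lambda))$ calls. For such methods the exponent 2 in $\sqrt\nu+\lambda^2$ therefore cannot be lowered.

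**Keywords:** conic ordering, harmonic convexity, self-concordant barriers, interior point methods, oracle complexity.

## 1 The problem formulation

Fix a closed convex cone $\mathcal K\subseteq\Re^l$ with nonempty interior, vectors $h_0\in\Re^l$ and $h_1,\dots,h_k\in\mathcal K$, and twice differentiable convex functions $f_1,\dots,f_k$ on $\Re^n$. The *conically ordered convex program* of Zhang [14] is

$$
(P_{\mathcal K})\qquad
\begin{array}{ll}
\text{minimize}& c^Tx\\
\text{subject to}& Ax=b\\
& p(x):=h_0-\sum_{j=1}^k f_j(x)h_j\in\mathcal K .
\end{array}
$$

Its feasible set is denoted by $\mathcal F$. A point $x\in\mathcal F$ is *strictly feasible* if $p(x)\in\operatorname{int}\mathcal K$. We work under three conditions.

**Condition 1.1** *$F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$.*

**Condition 1.2** *A number $\rho\ge1$ and matrices $Q_j\succeq0$ are known such that $Q_j\preceq\nabla^2f_j(x)\preceq\rho Q_j$ for all $x\in\mathcal F$ and all $j$.*

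**Condition 1.3** *The optimal value $v^*$ is attained, and $\Phi(x):=F(p(x))\ge-L$ at all strictly feasible points. A strictly feasible $x^0$ and a number $v^0\le v^*$ are given.*

The function $f_j$ is *$\lambda$-harmonically convex* on $\mathcal F$ if $\nabla^2f_j(x)\preceq\lambda\nabla^2f_j(y)$ for all $x,y\in\mathcal F$. We take $\lambda\ge1$ to be known. Harmonic convexity implies Condition 1.2 with

$$Q_j=\nabla^2f_j(x^0)/\lambda,\qquad \rho=\lambda^2 .$$

We seek $x\in\mathcal F$ with $c^Tx-v^*\le\epsilon$. Put

$$\Delta=c^Tx^0-v^0,\qquad B=\Phi(x^0)+L,\qquad \Lambda=\log(2\nu\rho\Delta/\epsilon),$$

and assume $0<\epsilon\le\Delta$. All constants hidden in our bounds are absolute.

The main result of [14], Theorem 3.9, concerns an Iri-Imai type method. It assumes harmonic convexity, Conditions 1.1 and 1.3, cone-consistency of $F$, and the inclusion $\nabla^2F(s)\mathcal K\subseteq\mathcal K^*$. For a fixed consistency constant, the estimates given there amount to

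$$O\big((\lambda^3+\lambda^2\sqrt\nu)\,(B+\nu\log(\Delta/\epsilon))\big)$$

iterations, each with a Newton system and a line search. For symmetric cones the first factor becomes $\lambda^3$. Without the two extra assumptions on $F$, we obtain the following.

| | Matrices factored | Evaluations of all $f_j,\nabla f_j$ |
|---|---|---|
| Theorem 3.4 | $O(B+(\sqrt\nu+\lambda^2)\Lambda)$ | $O(B+\lambda^2\Lambda)$ |
| Theorem 4.4 | $O(B+\sqrt\nu\,\Lambda)$ | $O(B+\lambda\sqrt\nu\,\Lambda)$ |

For the nonnegative orthant and fixed $\lambda$, a square-root bound goes back to Mehrotra and Sun [5]; see also Sun and Qi [12], and [11, 13] for potential reduction. In [5] the square root is multiplied by a factor that grows with the curvature ratio.

Another line of work uses quadratic models of the constraints. It includes the moving balls method [2] and multiproximal linearization [3]. When the $Q_j$ are multiples of one matrix, Doikov and Nesterov [4] need $O(\rho\log\frac1\epsilon)$ exact solutions of such models. Solving each by a standard interior point method gives a bound of $\rho\sqrt\nu$ Newton steps in all, up to logarithms. Accelerated bounds are available in terms of a common norm and an optimal multiplier [15], rather than in terms of $\nu$ and $\rho$.

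The main point of Theorem 3.4 is that $\sqrt\nu$ and $\rho$ are *added*. We know of no earlier bound of this form, even for the orthant. For $\lambda\le\nu^{1/4}$ it has the same order as the classical bound for linear conic programs [9]. Section 5 shows that the threshold $\nu^{1/4}$ is sharp, up to logarithms, for deterministic local-oracle methods.

## 2 Cone-consistency and quadratic models

We eliminate $Ax=b$ by an affine substitution, and factor out the lineality space of $\mathcal K$ so that $\nabla^2F\succ0$. We also append the constraint $c^Tx\le c^Tx^0+\Delta$ as a factor $\Re_+$ of the cone. This raises $\nu$ by one and $B$ by at most $\log2$. Afterwards $c^Tx$ varies by at most $2\Delta$ on $\mathcal F$.

Write $M[u]=u^TMu$. For $s\in\operatorname{int}\mathcal K$ put

$$z_s=-\nabla F(s),\quad H_s=\nabla^2F(s),\quad \|u\|_s=H_s[u]^{1/2},\quad \|z\|_s^*=H_s^{-1}[z]^{1/2}.$$

We use the following standard facts; see [9, Chapter 2] and [7, Chapter 4]. First, $z_s\in\mathcal K^*$, $\langle z_s,s\rangle=\nu$ and $\|z_s\|_s^*=\|s\|_s=\sqrt\nu$. Next, let $t=\|s'-s\|_s$. If $t<1$, then $s'\in\operatorname{int}\mathcal K$ and

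$$(1-t)^2H_s\preceq H_{s'}\preceq(1-t)^{-2}H_s,\qquad \|z_{s'}-z_s+H_s(s'-s)\|_s^*\le\frac{t^2}{1-t}.\tag{1}$$

Finally, for every $s'\in\operatorname{int}\mathcal K$,

$$\|s'-s\|_{s'}\ge\frac t{1+t},\qquad F(s')-F(s)+\langle z_s,s'-s\rangle\ge\frac{t^2}{2(1+t)}.\tag{2}$$

Define

$$J_xd=\sum_j(\nabla f_j(x)^Td)h_j,\qquad q(d,d')=\sum_j(d^TQ_jd')h_j,\qquad Q(z)=\sum_j\langle z,h_j\rangle Q_j,$$

and $q(d)=q(d,d)$. Then $q(d)\in\mathcal K$ and $\langle z,q(d)\rangle=Q(z)[d]$.

Cone-consistency need not be assumed. It is the classical inequality for recession directions [9, Section 2.3], whose proof we recall.

**Lemma 2.1** *For $s\in\operatorname{int}\mathcal K$ and $u\in\mathcal K$ we have $\|u\|_s\le\langle z_s,u\rangle$. Consequently:*

*(a) if $u\pm u'\in\mathcal K$, then $\|u'\|_s\le\langle z_s,u\rangle$;*

*(b) $|\langle y,u\rangle|\le\|y\|_s^*\langle z_s,u\rangle$ and $\pm Q(y)\preceq\|y\|_s^*Q(z_s)$ for all $y\in\Re^l$.*

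**Proof.** The function $\phi(t)=F(s+tu)$ is nonincreasing on $[0,\infty)$. By (2),

$$\langle z_s,u\rangle\ge\int_0^\infty\phi''(t)\,dt\ge\int_0^\infty\frac{\|u\|_s^2}{(1+t\|u\|_s)^2}\,dt=\|u\|_s .$$

For (a), write $2u'=(u+u')-(u-u')$. Part (b) follows from the Cauchy-Schwarz inequality, with $u=q(d)$ for the matrix statement. **Q.E.D.**

The function $-\log(q-\|x\|^2/p)$, an instance of the example in [14, Section 2], does not contradict the lemma. It stays bounded at $(p,1,0)$ as $p\downarrow0$, so it is not a barrier.

**Lemma 2.2** *If $x,x+d\in\mathcal F$, then*

$$p(x)-J_xd-\tfrac\rho2q(d)\ \preceq_{\mathcal K}\ p(x+d)\ \preceq_{\mathcal K}\ m_x(d):=p(x)-J_xd-\tfrac12q(d).\tag{3}$$

*Moreover, if $x$ is strictly feasible and $d$ is any vector for which the left side of (3) lies in $\operatorname{int}\mathcal K$, then $x+d$ is strictly feasible.*

**Proof.** Taylor's formula on the segment gives (3). For the second claim, suppose $t\in(0,1]$ is the first value at which $p(x+td)$ reaches the boundary of $\mathcal K$. Then (3) applies to $td$, and

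$$p(x+td)\succeq_{\mathcal K}(1-t)p(x)+t\big(p(x)-J_xd-\tfrac\rho2q(d)\big)\in\operatorname{int}\mathcal K,$$

a contradiction. **Q.E.D.**

At a strictly feasible $x$, with $s=p(x)$, let

$$W_x=J_x^TH_sJ_x+\rho Q(z_s).$$

The chain rule gives

$$\nabla\Phi(x)=J_x^Tz_s,\qquad W_x/\rho\preceq\nabla^2\Phi(x)\preceq W_x.\tag{4}$$

The kernel of $W_x$ is $\{u:q(u)=0,\ J_xu=0\}$. It is independent of $x$ by Condition 1.2, and $p$ is constant along it by Lemma 2.2. So is $c^Tx$, because of the appended constraint. We factor this subspace out and assume $W_x\succ0$.

Let $|u|_x=W_x[u]^{1/2}$, with dual norm $|\cdot|_x^*$. Lemma 2.1 gives

$$\|J_xu+\tfrac\rho2q(u)\|_s\le|u|_x+\tfrac12|u|_x^2.\tag{5}$$

Hence $x+u$ is strictly feasible whenever $|u|_x\le1/2$, and therefore $|c|_x^*\le2\Delta$.

From now on $\beta=1/100$. Both of our methods start as follows.

**Lemma 2.3** *A strictly feasible $x$ with $|\nabla\Phi(x)|_x^*\le\beta^2$ can be found with $O(B+1)$ evaluations and linear systems.*

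**Proof.** Let $|u|_x=t\le1/10$. By (3), the monotonicity of $F$, (1) and (5),

$$\Phi(x+u)\le F\big(s-J_xu-\tfrac\rho2q(u)\big)\le\Phi(x)+\nabla\Phi(x)^Tu+2t^2.$$

While $|\nabla\Phi(x)|_x^*>\beta^2$, a step of length $t=\beta^2/4$ along $-W_x^{-1}\nabla\Phi(x)$ therefore lowers $\Phi$ by at least $\beta^4/8$. Starting from $x^0$, this can happen only $O(B+1)$ times. **Q.E.D.**

For $z\in\mathcal K^*$, $\bar s\preceq_{\mathcal K}p(x)$ and a cost vector $g$, define the *energy*

$$E(x,\bar s,z,g)=\sup_d\ \{\langle z,m_x(d)-\bar s\rangle-g^Td\}.$$

It is nonnegative, and positively homogeneous in $(z,g)$. Taking $d=y-x$ and using (3) gives the weak duality relation

$$g^T(x-y)+\langle z,p(y)\rangle\le E(x,\bar s,z,g)+\langle z,\bar s\rangle\qquad(y\in\mathcal F).\tag{6}$$

**Lemma 2.4** *Let $x$ be as in Lemma 2.3, $s=p(x)$ and $|g|_x^*\le\beta^2$. Put $u=-W_x^{-1}(g+\nabla\Phi(x))$ and $z=z_s+H_sJ_xu$. Then $\|z-z_s\|_s^*\le2\beta^2$ and $E(x,s,z,g)\le\rho$.*

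**Proof.** We have $|u|_x\le2\beta^2$, which gives the first claim. Also $g+J_x^Tz=-\rho Q(z_s)u$ and $Q(z)\succeq\frac12Q(z_s)$. Hence

$$E\le\sup_d\{\rho u^TQ(z_s)d-\tfrac14Q(z_s)[d]\}=\rho^2Q(z_s)[u]\le\rho .$$

**Q.E.D.**

## 3 A delayed slack approach

The method of this section keeps a strictly feasible $x$ and an underestimate $\bar s\preceq_{\mathcal K}p(x)$ of its slack. With these two fixed, it follows the solution of

$$\min_d\ \ \theta\eta c^Td+F\big((1-\theta)\bar s+\theta m_x(d)\big)$$

as $\theta$ grows from $0$ to about $1/(4\rho)$ and $\log\eta$ grows by the same amount. It then moves to $x+\theta d$. The slack is *not* reset to its true value at that moment, so the argument of $F$ does not jump when the model changes. We will show that any extra Newton steps are paid for by a decrease of the energy.

The quadratic models are in the spirit of [2, 3, 4]. The shifted and scaled argument of $F$ is related to Polyak's modified barriers [10], and its effect resembles Hessian-driven damping [1]. The doubling and halving of the step follows [8].

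The state consists of $x,\bar s,\eta$, a parameter $\theta\ge0$, a direction $d$, a multiplier $z$, and the last increment $\alpha$ of $\theta$. Abbreviate

$$a=m_x(d)-\bar s,\quad s=\bar s+\theta a,\quad D=J_x+q(d,\cdot),\quad H=H_s,\quad M=Q(z),\quad E=E(x,\bar s,z,\eta c).$$

Note that $m_x(d+\xi)=m_x(d)-D\xi-\frac12q(\xi)$. For a trial increment $\alpha^+>0$, put $\theta^+=\theta+\alpha^+$ and solve the Newton system

$$(M+\theta^+D^THD)\,\xi=\alpha^+D^THa-\eta c-D^Tz_s.\tag{7}$$

Then set

$$\delta s=\alpha^+a-\theta^+D\xi,\qquad z^+=z_s-H\delta s,\qquad\sigma^2=\|\delta s\|_s^2+\theta^+M[\xi].$$

In these terms (7) reads

$$\eta c+D^Tz^+=-M\xi.\tag{8}$$

Let $N=10^5(\sqrt\nu+\rho)$.

### A Delayed Slack Method for COCP

*Input data:* $x^0$, $v^0$, $\epsilon$, and the data of Condition 1.2.

*Output:* A strictly feasible $x$ with $c^Tx-v^*\le\epsilon$.

**Step 0.** Set $\eta:=\eta_0:=\beta^2/(2\Delta)$. Obtain $x$ from Lemma 2.3, and $z$ from Lemma 2.4 with $g=\eta c$. Set $\bar s:=p(x)$ and $\alpha:=1/N$.

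**Step 1.** Evaluate $p(x)$ and $J_x$. Set $\theta:=0$, and let $d$ be any solution of $Md=-(\eta c+J_x^Tz)$. Then $E=\langle z,p(x)-\bar s\rangle+\frac12M[d]$. If $E+2\nu\le\eta\epsilon$, return $x$.

**Step 2.** Set $\alpha^+:=\min\{2\alpha,1/N\}$ and solve (7). While $\sigma>\beta$, halve $\alpha^+$ and solve (7) again.

**Step 3.** Set $d:=d+\xi$, $\theta:=\theta^+$, $z:=e^{\alpha^+}z^+$, $\eta:=e^{\alpha^+}\eta$ and $\alpha:=\alpha^+$. If $\theta<1/(4\rho)$, go to Step 2.

**Step 4.** Replace $(x,\bar s)$ by $(x+\theta d,\,s)$ and go to Step 1.

Throughout, $\theta\le1/(4\rho)+1/N\le1/(2\rho)$. Call a state *regular* if $x$ is strictly feasible, $\bar s\preceq_{\mathcal K}p(x)$, $s\in\operatorname{int}\mathcal K$, and for some vector $w$

$$\|z-z_s\|_s^*\le3\beta^2,\qquad\eta c+D^Tz=Mw,\qquad(\theta+2\alpha)M[w]\le9\beta^4.\tag{9}$$

In a regular state $z\in\mathcal K^*$, by Lemma 2.1(b). The matrix in (7) is positive definite, since $M[\xi]=0$ forces $q(\xi)=0$ and $D\xi=J_x\xi$, while $W_x\succ0$. Expanding the definition of $E$ around $d$ gives

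$$E=\langle z,a\rangle-\eta c^Td+\tfrac12M[w].\tag{10}$$

Put $\gamma=\beta^2/100$.

**Lemma 3.1** *From a regular state, Step 2 terminates. For the accepted increment, $E^+:=E(x,\bar s,z^+,\eta c)$ satisfies $E^+-E\le\gamma/(4\alpha^+)$. If at least one halving took place, then $E^+-E\le-8\gamma/\alpha^+$.*

**Proof.** Let $r=H^{-1}(z-z_s)$. Give pairs $(u,\xi)$ the seminorm $(\|u\|_s^2+\theta^+M[\xi])^{1/2}$. Every trial has $\theta^+\le\theta+2\alpha$, so by (9) the pair $(r,w)$ has seminorm at most $\sqrt{18}\beta^2\le\beta/20$.

With $\delta z=z^+-z$, relations (8) and (9) give

$$\delta z=-H(\delta s+r),\qquad D^T\delta z=-M(\xi+w).\tag{11}$$

Thus $\xi$ solves the normal equations for minimizing $\|\alpha^+a-\theta^+D\xi+r\|_s^2+\theta^+M[\xi+w]$. In other words, $(\delta s,\xi)$ is the projection of $-(r,w)$ on the affine set $\{(\alpha^+a-\theta^+D\xi',\xi')\}$. Substituting $\theta^+\xi'=\alpha^+u$, the distance of this set from the origin is

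$$\pi(\alpha^+)=\alpha^+\min_u\Big(\|a-Du\|_s^2+\frac{M[u]}{\theta+\alpha^+}\Big)^{1/2}.$$

Projections are nonexpansive, so

$$\pi(\alpha^+)\le\sigma\le\pi(\alpha^+)+\beta/20.$$

Since $\pi(\alpha^+)\le\alpha^+\|a\|_s$, the halving stops. Since $\pi(2\alpha^+)\le2\pi(\alpha^+)$, a rejection of $2\alpha^+$ implies that the trial $\alpha^+$ has

$$\sigma\ge\tfrac12(\beta-\beta/20)=0.475\beta.\tag{12}$$

Now consider the accepted trial. We have $\|z^+-z_s\|_s^*\le\beta$, so Lemma 2.1(b) shows that $M^+=Q(z^+)$ satisfies

$$0.98M\preceq M^+\preceq1.02M.\tag{13}$$

By (8),

$$E^+=\langle z^+,a\rangle-\eta c^Td+\sup_u\{\xi^TMu-\tfrac12M^+[u]\}.$$

Together with (10) and (13), this gives $E^+-E\le\langle\delta z,a\rangle+0.52M[\xi]$. By (11),

$$
\begin{aligned}
\alpha^+\langle\delta z,a\rangle&=\langle\delta z,\delta s\rangle+\theta^+\langle\delta z,D\xi\rangle\\
&=-\sigma^2-r^TH\delta s-\theta^+w^TM\xi\ \le\ -\sigma^2+\beta\sigma/20 .
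\end{aligned}
$$

Also $\alpha^+M[\xi]\le\theta^+M[\xi]\le\sigma^2$. Hence

$$\alpha^+(E^+-E)\le-0.48\sigma^2+\beta\sigma/20.$$

The right side never exceeds $\beta^2/768\le\gamma/4$. Under (12) it is at most $-0.08\beta^2=-8\gamma$. **Q.E.D.**

**Lemma 3.2** *Steps 2 and 3 take a regular state to a regular state.*

**Proof.** The new slack is $s^+=s+\delta s-\frac{\theta^+}2q(\xi)$. By Lemma 2.1,

$$\Big\|\frac{\theta^+}2q(\xi)\Big\|_s\le\frac{\theta^+M[\xi]}{2(1-3\beta^2)}\le0.51\beta^2 .$$

Thus $t=\|s^+-s\|_s\le1.01\beta$, and $s^+\in\operatorname{int}\mathcal K$. By (1),

$$\|z^+-z_{s^+}\|_{s^+}^*\le\frac1{1-t}\Big(\frac{t^2}{1-t}+0.51\beta^2\Big)\le1.6\beta^2 .$$

After multiplication of $z^+$ by $e^{\alpha^+}$, this distance is at most $2\beta^2+2\sqrt\nu/N\le3\beta^2$.

The new $D$ is $D^+=D+q(\xi,\cdot)$, so (8) gives

$$\eta c+(D^+)^Tz^+=(M^+-M)\xi.$$

As $\|z^+-z\|_s^*\le1.03\beta$, we have $\pm(M^+-M)\preceq1.03\beta\,Q(z_s)\preceq1.05\beta M^+$. Therefore $(M^+-M)\xi=M^+w^+$ for some $w^+$ with $M^+[w^+]\le(1.05\beta)^2M^+[\xi]$. Using (13),

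$$(\theta^++2\alpha^+)M^+[w^+]\le3\cdot1.02\,(1.05\beta)^2\,\theta^+M[\xi]\le4\beta^4.$$

Scaling $(z^+,\eta)$ by $e^{\alpha^+}\le2$ leaves $w^+$ unchanged and at most doubles this quantity. **Q.E.D.**

**Lemma 3.3** *Steps 4 and 1 take a regular state to a regular state, whose energy $E'$ satisfies $E'\le(1-\theta)E+5\rho\beta^4$.*

**Proof.** Let $x'=x+\theta d$. Since $\rho\theta\le1$,

$$p(x)-\theta J_xd-\tfrac{\rho\theta^2}2q(d)\succeq_{\mathcal K}(1-\theta)p(x)+\theta m_x(d)\succeq_{\mathcal K}s .$$

By Lemma 2.2, $x'$ is strictly feasible and $s\preceq_{\mathcal K}p(x')$. The upper estimate in (3) gives

$$p(x')-s\preceq_{\mathcal K}(1-\theta)(p(x)-\bar s)+\tfrac{\theta(1-\theta)}2q(d).\tag{14}$$

By (9), $\eta c+J_x^Tz=M(w-d)$. Integrating the Hessians along $[x,x']$ gives

$$\eta c+J_{x'}^Tz=M(w-d)+\theta(M+R)d,\qquad0\preceq R\preceq(\rho-1)M.$$

This vector lies in the range of $M$. So the system in Step 1 is solvable, and the new state satisfies (9) with residual vector zero and with the same $s$ and $z$.

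To estimate $E'$, factor out the kernel of $M$ and choose coordinates in which $M=I$. Then

$$E=\langle z,p(x)-\bar s\rangle+\tfrac12\|w-d\|^2,\qquad E'=\langle z,p(x')-s\rangle+\tfrac12\|w-(1-\theta)d+\theta Rd\|^2 .$$

Use (14) and the identity

$$\|w-(1-\theta)d\|^2+\theta(1-\theta)\|d\|^2=(1-\theta)\|w-d\|^2+\theta\|w\|^2 .$$

Since $\|Rd\|^2\le(\rho-1)R[d]$ and $\theta(\rho+1)\le1$, we obtain

$$
\begin{aligned}
E'-(1-\theta)E&\le\tfrac\theta2\|w\|^2+\theta w^TRd-\theta(1-\theta)R[d]+\tfrac{\theta^2}2\|Rd\|^2\\
&\le\tfrac\theta2\|w\|^2+\theta w^TRd-\tfrac\theta2R[d]\\
&\le\tfrac\theta2\big(\|w\|^2+R[w]\big)\le\tfrac{\rho\theta}2\|w\|^2\le5\rho\beta^4 .
\end{aligned}
$$

**Q.E.D.**

**Theorem 3.4** *Under Conditions 1.1–1.3, the delayed slack method returns a strictly feasible $x$ with $c^Tx-v^*\le\epsilon$. It uses*

$$O\big(B+(\sqrt\nu+\rho)\Lambda\big)$$

*linear systems and evaluations of $\nabla F,\nabla^2F$. It uses $O(B+\rho\Lambda)$ evaluations of the $f_j$ and their gradients, all at strictly feasible points. For $\lambda$-harmonically convex functions these bounds hold with $\rho=\lambda^2$.*

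**Proof.** Lemma 2.4 applies in Step 0 because $|c|_x^*\le2\Delta$. It gives $E\le\rho<\infty$, so the first system in Step 1 is solvable and the first state is regular. By Lemmas 3.2 and 3.3, so are all later states. In Step 1 we have $\langle z,\bar s\rangle\le2\nu$, so (6) justifies the stopping test.

Consider the potential

$$\Pi=e^{-\theta}E+\gamma/\alpha>0,$$

which is initially at most $2N$. By homogeneity of the energy, Steps 2 and 3 change it by

$$e^{-\theta}(E^+-E)+\gamma/\alpha^+-\gamma/\alpha,\qquad\text{where }\tfrac12\le e^{-\theta}\le1 .$$

Lemma 3.1 leaves three cases.

1. No halving occurs and $\alpha^+=1/N$. Since $\alpha\le1/N$, the change is at most $\gamma N/4$.
2. No halving occurs and $\alpha^+=2\alpha<1/N$. The change is at most $-3\gamma/(4\alpha^+)\le-3\gamma N/4$.
3. There are $i\ge1$ halvings. The change is at most $-3\gamma/\alpha^+\le-3\cdot2^i\gamma N\le-(i+1)\gamma N$.

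In cases 2 and 3, then, $\Pi$ falls by at least $3\gamma N/4$ *per linear system solved*. By Lemma 3.3 and $1-\theta\le e^{-\theta}$, Steps 4 and 1 raise $\Pi$ by at most $5\rho\beta^4\le\gamma N$.

Let $\tau=\log(\eta/\eta_0)$, which is the sum of the accepted increments so far. Case 1 has occurred at most $N\tau$ times, and Step 4 at most $4\rho\tau\le N\tau$ times. The total increase of $\Pi$ is thus at most $2\gamma N^2\tau$. As $\Pi$ stays positive, cases 2 and 3 account for $O(1+N\tau)$ linear systems.

Moreover, $E\le2N+N^2\tau$ at each visit to Step 1. The test is therefore passed as soon as

$$2N+N^2\tau+2\nu\le\eta_0e^\tau\epsilon,$$

which holds for all $\tau$ beyond an absolute multiple of $\Lambda$. Between visits, $\tau$ grows by less than one. So the method stops with $\tau=O(\Lambda)$, after $O(N\Lambda)$ systems and $O(\rho\Lambda)$ visits to Step 1. Adding the cost of Lemma 2.3 completes the proof. **Q.E.D.**

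## 4 An accelerated path-following approach

When $\rho>\nu$, it is better to follow the central path and to recenter by Nesterov's fast gradient method [7], with one fixed preconditioner per stage. We first check that the path exists.

**Lemma 4.1** *The set $\mathcal F$ is bounded. If $x$ is the point of Lemma 2.3, then $\nabla\Phi(x)^Ty$ varies by at most $10\rho(\nu+\rho)$ over $y\in\mathcal F$.*

**Proof.** Let $s=p(x)$. Lemma 2.4 with $g=0$, relation (6) and Lemma 2.1(b) give $\langle z_s,p(y)\rangle\le P:=2(\nu+\rho)$ on $\mathcal F$.

Let $d=y-x$. Applying (3) at $x+d/2$ in the directions $\pm d/2$ gives $q(d)\preceq_{\mathcal K}8p(x+d/2)$, so $Q(z_s)[d]\le8P$. Again by (3),

$$0\preceq_{\mathcal K}s-J_xd\preceq_{\mathcal K}p(y)+\tfrac\rho2q(d).$$

Hence $\|s-J_xd\|_s\le\langle z_s,s-J_xd\rangle\le5\rho P$. This bounds $|d|_x$. It also bounds the variation, since $\langle z_s,s-J_xd\rangle=\nu-\nabla\Phi(x)^Td$. **Q.E.D.**

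For every $g$, the function $g^Tx+\Phi(x)$ now has a unique minimizer $x_g$. Let $\Gamma_g(x)$ be its excess over the minimum, and let $\mathcal N_g=\{x:\Gamma_g(x)\le\beta^2\}$.

**Lemma 4.2** *For $x,y\in\mathcal N_g$ we have $W_y\preceq2W_x$ and $|g^T(x-x_g)|\le2\sqrt{\nu\Gamma_g(x)}$.*

**Proof.** Put $s=p(x_g)$, $J=J_{x_g}$ and $\Gamma=\Gamma_g(x)$. For $x'\in\mathcal F$ let $r(x')=s-J(x'-x_g)-p(x')\in\mathcal K$. Since $g=-J^Tz_s$,

$$\Gamma=\big[F(p(x))-F(s)+\langle z_s,p(x)-s\rangle\big]+\langle z_s,r(x)\rangle .$$

Both terms are nonnegative. So $\langle z_s,r(x)\rangle\le\Gamma$, and (2) gives $\|p(x)-s\|_s\le1.5\sqrt\Gamma$. The second claim now follows from $g^T(x-x_g)=\langle z_s,p(x)-s+r(x)\rangle$.

Let $\widetilde W=J_x^TH_sJ_x+\rho Q(z_s)$. By (1) and Lemma 2.1(b), $\widetilde W$ and $W_x$ agree within a factor $1.04$. Take $u$ with $\widetilde W[u]=\beta^2$. Then

$$\|p(x)\mp J_xu-\tfrac\rho2q(u)-s\|_s\le3\beta<1.$$

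By Lemma 2.2, $x\pm u\in\mathcal F$ and

$$0\preceq_{\mathcal K}r(x\pm u)\preceq_{\mathcal K}r(x)\pm(J_x-J)u+\tfrac\rho2q(u).$$

Lemma 2.1(a) yields

$$\|(J_x-J)u\|_s\le\Gamma+\beta^2/2\le0.015\,\widetilde W[u]^{1/2}.$$

Hence $\widetilde W$ and $W_{x_g}$ also agree within a factor $1.04$. The same argument applies to $y$, and $1.04^4<2$. **Q.E.D.**

By Danskin's theorem, $\frac d{d\tau}\Gamma_{e^\tau g}(x)=e^\tau g^T(x-x_{e^\tau g})$. Integrating the second estimate of Lemma 4.2 gives

$$\sqrt{\Gamma_{e^\tau g}(x)}\le\sqrt{\Gamma_g(x)}+|\tau|\sqrt\nu\tag{15}$$

whenever the right side is less than $\beta$.

Let $\omega=\beta/10$, $\mu=1/(2\rho)$ and $\alpha=1/(2\sqrt\rho)$. To *recenter* $x$ for $g$, fix $W=W_x$, set $v:=x$, and repeat the following $\lceil5\sqrt\rho\,\rceil$ times:

$$y:=\frac{x+\alpha v}{1+\alpha},\quad \zeta:=W^{-1}(g+\nabla\Phi(y)),\quad x:=y-\frac\zeta2,\quad v:=(1-\alpha)v+\alpha y-\frac\alpha\mu\zeta .$$

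**Lemma 4.3** *If $\Gamma_g(x)\le\omega^2$, then recentering evaluates gradients only in $\mathcal N_g$ and ends with $\Gamma_g(x)\le\omega^2/4$.*

**Proof.** Write $\Gamma=\Gamma_g$, and use the norm and inner product defined by $W$. By (4) and Lemma 4.2, $\mu W\preceq\nabla^2\Gamma\preceq2W$ on the convex set $\mathcal N_g$.

Let $y$ be an interior point of $\mathcal N_g$, with preconditioned gradient $\zeta$. Along $[y,y-\zeta/2]$ the function $\Gamma$ is nonincreasing for as long as the segment stays in $\mathcal N_g$. So the segment cannot leave $\mathcal N_g$, and

$$\Gamma(y-\zeta/2)\le\Gamma(y)-|\zeta|^2/4.\tag{16}$$

In particular $|\zeta|\le2\sqrt{\Gamma(y)}$. Taylor's formula and continuity then give

$$\sqrt{\Gamma(y+u)}\le\sqrt{\Gamma(y)}+|u|\quad\text{whenever the right side is less than }\beta.\tag{17}$$

Let $V=\Gamma(x)+\frac\mu2|v-x_g|^2$. Initially $V\le2\omega^2$. Whenever this inequality holds,

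$$|y-x|\le\alpha(|v-x_g|+|x-x_g|)\le2\sqrt V.$$

So $\sqrt{\Gamma(y)}\le3\sqrt V<\beta$, by (17) applied at $x$.

The usual estimate is therefore available. Using $\alpha(v-y)=y-x$ and $\alpha^2/(2\mu)=1/4$, the new point $v^+$ satisfies

$$\tfrac\mu2|v^+-x_g|^2\le\tfrac{(1-\alpha)\mu}2|v-x_g|^2+\tfrac{\alpha\mu}2|y-x_g|^2-Z+\tfrac14|\zeta|^2,$$

where $Z=\langle\zeta,(1-\alpha)(y-x)+\alpha(y-x_g)\rangle$. Strong convexity on $\mathcal N_g$ gives

$$\Gamma(y)\le(1-\alpha)\Gamma(x)+Z-\tfrac{\alpha\mu}2|y-x_g|^2 .$$

Adding these two inequalities to (16) shows $V^+\le(1-\alpha)V$. At the end, $V\le2e^{-5/2}\omega^2\le\omega^2/4$. **Q.E.D.**

### An Accelerated Path-Following Method for COCP

*Input data and output:* As in Section 3.

**Step 0.** Obtain $x$ from Lemma 2.3. Set $g:=-\nabla\Phi(x)$ and $\tau:=\omega/(2\sqrt\nu)$.

**Step 1.** Repeat $\lceil\tau^{-1}\log(40\rho(\nu+\rho)/\omega^2)\rceil$ times: set $g:=e^{-\tau}g$ and recenter $x$ for $g$.

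**Step 2.** Set $\eta:=\omega^2/(8\Delta)$ and recenter $x$ for $\eta c$.

**Step 3.** While $\eta\epsilon<2\nu$, set $\eta:=e^\tau\eta$ and recenter $x$ for $\eta c$. Then return $x$.

**Theorem 4.4** *Under Conditions 1.1–1.3, this method returns a strictly feasible $x$ with $c^Tx-v^*\le\epsilon$. It forms and factors $O(B+\sqrt\nu\,\Lambda)$ matrices. It uses $O(B+\sqrt{\nu\rho}\,\Lambda)$ back-substitutions and evaluations of $f_j,\nabla f_j,\nabla F$, all at strictly feasible points. For $\lambda$-harmonically convex functions, $\sqrt{\nu\rho}=\lambda\sqrt\nu$.*

**Proof.** After Step 0 we have $\Gamma_g(x)=0$. By (15), multiplying the cost vector by $e^{\pm\tau}$ turns an excess of at most $\omega^2/4$ into one of at most $\omega^2$. Lemma 4.3 then restores the smaller bound.

After Step 1, $g^Ty$ varies by at most $\omega^2/4$ over $\mathcal F$, by Lemma 4.1. So does $\eta c^Ty$ in Step 2. Hence $\Gamma_{\eta c}(x)\le3\omega^2/4$ there, and Lemma 4.3 applies again.

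At $x_{\eta c}$, with slack $s$ and Jacobian $J$, every $y\in\mathcal F$ satisfies

$$\eta c^T(x_{\eta c}-y)=\langle z_s,J(y-x_{\eta c})\rangle\le\langle z_s,s\rangle=\nu.$$

With Lemma 4.2 this gives $\eta(c^Tx-v^*)\le2\nu$, so the output is correct. There are $O(\sqrt\nu\,\Lambda)$ recenterings, each with one factorization and $O(\sqrt\rho)$ gradients. **Q.E.D.**

## 5 Oracles and lower bounds

We now ask whether the term $\lambda^2$ in Theorem 3.4 is needed. A *local-oracle method* is given $c$, the $h_j$, $x^0,v^0,\nu,\lambda$, and may make calls of two kinds:

- at any $x\in\Re^n$, it receives the values and derivatives of all the $f_j$;
- at any $s\in\Re^l$, it learns whether $s\in\operatorname{int}\mathcal K$, and if so receives the value and derivatives of $F$ at $s$.

All other computation is free. Both methods above are of this type. The proof below uses a resisting oracle in the sense of Nemirovski and Yudin [6].

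**Theorem 5.1** *There is an absolute constant $c_0>0$ with the following property. For all $\nu\ge2$, $\lambda\ge1$ and every deterministic local-oracle method, some instance of $(P_{\mathcal K})$ requires at least*

$$c_0\,\frac{\lambda+(\nu\lambda^2)^{1/3}}{\log(\nu\lambda)}-1$$

*calls before the method can return a feasible $x$ with $c^Tx-v^*\le1/2$. The instance satisfies Conditions 1.1 and 1.3, with barrier parameter at most $\nu$, $B=0$ and $\Delta=2$. Its functions are $\lambda$-harmonically convex on $\mathcal F$. Its dimension may be exponentially large.*

**Proof.** *The common structure.* Take a complete binary tree of depth $T\ge1$ with root $o$, and one variable $x_a$ for each node $a$. For the edge $e$ from $a$ to a child $a'$, put $t_e=x_a-x_{a'}$. Then $\sum_et_e^2\le6\|x\|^2$. An instance is specified by a hidden leaf $\ell$. The edges of the path from $o$ to $\ell$ are called *marked*.

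Let $\delta=1/(16\lambda T)$. Choose smooth even functions $\varphi_\pm$ that equal $t^2/2$ on $[-\delta,\delta]$, and whose second derivatives pass monotonically from $1$ to $\lambda^{\pm1}$ on $[\delta,2\delta]$ and are constant afterwards. Both are $\lambda$-harmonically convex, and

$$\varphi_+(t)\ge\tfrac\lambda2(|t|-2\delta)_+^2,\qquad\varphi_-(1)\le2\delta+\tfrac1{2\lambda}\le\tfrac1\lambda.\tag{18}$$

Set $\varphi_e=\varphi_+$ for marked edges, and $\varphi_e=\varphi_-$ otherwise.

We minimize $-x_o$ subject to $\|x\|^2\le T+1$ and one further conic constraint. We give two choices for that constraint, each with the following property.

> (P) The indicator vector $x^\ell$ of the nodes of the path is feasible, and every feasible $x$ satisfies $\sum_{e\text{ marked}}|t_e|\le1/4$.

At $x^\ell$, exactly $T$ unmarked edges have $t_e=1$, and all other edges have $t_e=0$.

*First family.* Let $T=\lfloor\lambda/12\rfloor$, and impose $\sum_e\varphi_e(t_e)\le T/\lambda$. The cone is $\Re_+^2$, with barrier parameter 2. By (18), $x^\ell$ is feasible. By (18) and the Cauchy-Schwarz inequality, every feasible point has

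$$\sum_{e\text{ marked}}|t_e|\le2\delta T+\sqrt2\,T/\lambda\le1/4.$$

So (P) holds.

*Second family.* Let

$$\psi(y)=\sqrt{1+y^2}-1-\log\frac{1+\sqrt{1+y^2}}2,\qquad\chi(y)=\frac{(y-1)_+^4}{2-y}\quad(y<2).$$

The function $\psi$ is the conjugate of $-\log(1-t^2)$, so it is self-concordant on $\Re$ [9, Section 2.4]. It is even, with $\psi''>0$, $0\le\psi(y)\le|y|$ and $\psi(1)>1/5$. The function $\chi$ is convex and $C^3$. The ratio $|(\psi+\chi)'''|/((\psi+\chi)'')^{3/2}$ is at most 2 for $y\le1$, is continuous on $[1,2)$, and tends to zero as $y\uparrow2$. Consequently

$$\Psi(y)=\sum_e\psi(y_e)+\sum_{e\text{ marked}}\chi(y_e)$$

satisfies $|\Psi'''|\le C_1(\Psi'')^{3/2}$ along every line, with an absolute constant $C_1$.

For $\Theta\ge1$, the set $\mathcal C=\{y:\Psi(y)\le\Theta\}$ is compact and convex, with $0$ in its interior. Put $G=-\Theta\log(\Theta-\Psi)$ and $\kappa=\Theta/(\Theta-\Psi)\ge1$. Along a line,

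$$G''=\kappa\Psi''+\frac{(G')^2}\Theta,\qquad G'''=\kappa\Psi'''+\frac{3\kappa\Psi''G'}\Theta+\frac{2(G')^3}{\Theta^2}.$$

Thus $(G')^2\le\Theta G''$ and $|G'''|\le(C_1+5)(G'')^{3/2}$. An absolute multiple $\widehat G$ of $G$ is therefore a self-concordant barrier for $\mathcal C$, with parameter $\vartheta$ proportional to $\Theta$. By [9, Proposition 5.1.4],

$$400\big(\widehat G(u/s_0)-2\vartheta\log s_0\big)$$

is an $800\vartheta$-logarithmically homogeneous self-concordant barrier for the cone

$$\mathcal K_1=\{(s_0,u):s_0\ge0,\ u\in s_0\mathcal C\}.$$

Write $800\vartheta=C_2\Theta$. For $\nu\ge C_2+1$ we choose $\Theta=(\nu-1)/C_2$. Then $\mathcal K_1\times\Re_+$, whose last factor carries the ball constraint, has a barrier with parameter $\nu$.

Let $T=\lfloor(\Theta\lambda^2)^{1/3}/8\rfloor$ and $f_e(x)=256T^2\varphi_e(t_e)/\lambda$. Impose

$$\Big(1-\frac1\Theta\sum_ef_e(x),\ (f_e(x))_e\Big)\in\mathcal K_1 .$$

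This constraint has the form required in $(P_{\mathcal K})$, with $h_0=(1,0)$ and $h_e=(1/\Theta,-\mathbf 1_e)$, where $\mathbf 1_e$ is a unit vector. Indeed $h_e\in\mathcal K_1$, because $\Psi(-\Theta\mathbf 1_e)\le\Theta$.

At $x^\ell$ the marked $f_e$ vanish and $\sum_ef_e\le256T^3/\lambda^2\le\Theta/2$. So $s_0\ge1/2$ and $\Psi(f/s_0)\le\Theta$, and $x^\ell$ is feasible. At any feasible point, a marked edge has $f_e\le2s_0\le2$. By (18), it then has $|t_e|\le2\delta+1/(8T)\le1/(4T)$. So (P) holds here too.

*Consequences of (P).* We have $v^*\le-1$. At a feasible point, all $T+1$ path coordinates are at least $x_o-1/4$, so the ball constraint gives $x_o\le5/4$. We may therefore take $x^0=0$ and $v^0=-2$. The origin is strictly feasible and all constraint gradients vanish there, so it minimizes $\Phi$ and $B=0$. Any acceptable output has $x_o\ge1/2$, and hence

$$x_\ell\ge1/4,\qquad\|x\|^2\le T+1.\tag{19}$$

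*Making distant calls useless.* Each function $f$ that depends on $\ell$ satisfies $0\le f\le S\|x\|^2$, for some $S\ge1$ independent of $\ell$. Choose a smooth convex $\varsigma$ that equals $|t|$ outside $[-1,1]$. The function $\frac12(u+u'+\varsigma(u-u'))$ is convex and nondecreasing in each argument, and it equals $\max\{u,u'\}$ when $|u-u'|\ge1$.

Replace $f$ by this smoothed maximum of $f$ and $3S(\|x\|^2-T-2)$. The result is smooth and convex. It equals $f$ near the ball $\|x\|^2\le T+1$, so everything proved so far is preserved. It is independent of $\ell$ near every point with $\|x\|^2\ge2T+4$.

*The adversary.* Each call now determines a set $X$ of edges such that the answer depends only on which edges of $X$ are marked.

- For a call at $x$ with $\|x\|^2<2T+4$, take the edges with $|t_e|\ge\delta$. There are at most $6(2T+4)/\delta^2$ of them.
- For a barrier call in the second family with $s_0>0$ and $\sum_e\psi(u_e/s_0)<\Theta$, take the edges with $u_e/s_0\ge1$. There are at most $5\Theta$ of them.
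- For every other call, take $X=\emptyset$.

Choose an integer $r=O(\log(\nu\lambda))$ such that $2^r$ exceeds these bounds and also exceeds $16(T+1)$.

The adversary keeps a node, initially $o$, such that all leaves below it give the same answers to the calls made so far. At a new call it looks at the $2^r$ descendants $r$ levels lower. One of them has no edge of $X$ below it, and the adversary moves there.

Suppose the method stops after $i$ calls, with $(i+1)r\le T$. More than $16(T+1)$ leaves remain, while an output in the ball has at most $16(T+1)$ coordinates that are at least $1/4$. So (19) fails for some remaining leaf. Hence more than $T/r-1$ calls are needed.

The first family gives the term $\lambda$, and the second gives $(\nu\lambda^2)^{1/3}$. If $\nu<C_2+1$, the first family covers both terms. A family with $T=0$ corresponds to a bounded term, which is absorbed by taking $c_0$ small. **Q.E.D.**

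**Corollary 5.2** *Let $a<2$. No deterministic local-oracle method solves all instances of the kind described in Theorem 5.1 with $(\sqrt\nu+\lambda^a)\log^{O(1)}(\nu\lambda)$ calls.*

**Proof.** We may assume $a\ge1$. Take $\nu=\lambda^{2a}$ and let $\lambda\to\infty$. Up to logarithms, the proposed bound is $\lambda^a$, while the lower bound is $\lambda^{(2a+2)/3}$. The latter exponent is larger. **Q.E.D.**

At constant accuracy and with $B=O(1)$, Theorems 3.4 and 5.1 agree up to logarithms when $\lambda=\nu^{1/4}$. If $\lambda$ is any higher power of $\nu$, the order $\sqrt\nu$ can no longer be attained in this model. Theorems 4.4 and 5.1 agree up to logarithms when $\nu$ is bounded. We have not matched the bounds for all pairs $(\nu,\lambda)$, and Theorem 5.1 does not address the factor $\log(1/\epsilon)$.
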